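\documentclass{article}
\usepackage[margin=21mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\spc}{\mathrm{space}}
\newcommand{\tm}{\mathrm{time}}

\title{\Large Slowly Annealed Langevin Dynamics:\\ A Short Proof of Convergence via It\^o's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short proof of the four convergence theorems of Nitanda, Bu, Lyu and Veeravalli for Slowly Annealed Langevin Dynamics (SALD) and Velocity-Aware SALD (VA-SALD), in continuous and discrete time, with their hypotheses and constants. We apply It\^o's formula to the log-density ratio along a sampler whose drift contains a random error. The transport term vanishes because the density ratio has mean one under the target. The Euler scheme is a special case, and its error is controlled by a deterministic inequality between two points. The argument uses no Fokker--Planck equation, no conditional drift, and no moment estimate for the increments of the sampler.
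\end{abstract}

\section{Introduction}

Annealed Langevin methods reach a difficult distribution by following a path of targets that starts from an easy one \cite{song}. Their accuracy depends on how far the sampler lags behind the path, and the lag can be reduced by running through the path more slowly. Guo, Tao and Chen \cite{guo} quantified this effect in terms of the action of the path.

Nitanda, Bu, Lyu and Veeravalli \cite{nblv} proved reverse-KL guarantees that also show how log-Sobolev inequalities along the path remove an initialization error. They treat SALD and its velocity-aware extension in continuous and discrete time, and obtain an iteration complexity of $O(\varepsilon^{-6})$. Each of their four proofs starts from a Fokker--Planck equation. In discrete time, that equation involves a conditional expectation of the frozen drift. A long lemma \cite[Lemma~5]{nblv} then controls the resulting error through a two-time joint law and a chain of $L^2$ estimates. We know of no other proof of these theorems.

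In this work, we follow the trajectory of the sampler and never write an equation for its law. A random drift is then no harder to treat than a Markovian one. Our contributions are the following.
\begin{itemize}
\item We derive a tracking bound for It\^o processes from a single use of It\^o's formula (Lemma~\ref{lem:track}). The continuous-time theorems (Theorems~\ref{thm:1} and~\ref{thm:3}) follow by substitution.
\item We obtain the discrete-time theorems (Theorems~\ref{thm:2} and~\ref{thm:4}) from the same bound. The discretization lemma of \cite{nblv} is replaced by a deterministic inequality with a proof of a few lines (Lemma~\ref{lem:step}).
\end{itemize}
The whole proof is in Appendices~\ref{app:lemmas} and~\ref{app:analysis}. Its tools are known from other settings, and Appendix~\ref{app:related} gives their sources.

\section{Problem Setup and Methods}\label{sec:setup}

\subsection{Slowly Annealed Langevin Dynamics \cite{guo}}

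Let $(\pi_t)_{t\in[0,T]}$ be probability densities on $\R^d$ with a transport velocity field $v_t$, meaning that $\partial_t\pi_t+\nabla\cdot(\pi_tv_t)=0$ weakly. A slowdown is a smooth increasing bijection $t:[0,S]\to[0,T]$ with smooth inverse $s(t)$. The slowed path $\tpi_s:=\pi_{t(s)}$ has velocity $\tv_s:=\dot t(s)v_{t(s)}$. SALD is the diffusion
\begin{equation}\label{eq:sald}
\dd X_s=\nabla\log\tpi_s(X_s)\,\dd s+\sqrt2\,\dd W_s,\qquad X_0\sim\rho_0 .
\end{equation}
For each process considered below, $\rho_s$ denotes its law at time $s$.

\subsection{Velocity-Aware SALD \cite{nblv}}

Split the velocity as $v_t=c_t+m_t$, where the reference field $c_t$ is available to the sampler and $m_t$ is the correction field. Given a noise level $\sigma_t>0$, VA-SALD is
\begin{equation}\label{eq:va}
\dd X_s=\Bigl(\dot t(s)c_{t(s)}+\frac{\sigma_{t(s)}^2}{2}\nabla\log\tpi_s\Bigr)(X_s)\,\dd s+\sigma_{t(s)}\,\dd W_s,\qquad X_0\sim\rho_0 .
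\end{equation}
SALD is the case $c\equiv0$, $\sigma^2\equiv2$. The guided form $\pi_t\propto p_te^{-f_t}$ used in \cite{nblv} plays no role here.

\paragraph{Discrete-time implementation.}
Take $t(s)=s/r$ with $r\ge1$ and a step size $\eta=S/K$. Put $s_k=k\eta$ and $t_k=s_k/r$. With independent standard Gaussian vectors $\xi_k$, the Euler scheme is
\begin{equation}\label{eq:euler}
X^\eta_{k+1}=X^\eta_k+\eta\Bigl(\frac1r c_{t_k}+\frac{\sigma_{t_k}^2}{2}\nabla\log\pi_{t_k}\Bigr)(X^\eta_k)+\sigma_{t_k}\sqrt\eta\,\xi_k,\qquad X_0^\eta\sim\rho_0 .
\end{equation}
We write $\rho^\eta_k$ for the law of $X_k^\eta$, and set $\sigma_\eta(t):=\sigma_{t_k}$ for $t\in[t_k,t_{k+1})$.

\paragraph{Regularity convention.}
We work at the level of regularity implicit in \cite{nblv}. Densities are positive and smooth, and are integrable enough to differentiate expectations in time and to integrate by parts without boundary terms. Appendix~\ref{app:verify} removes these assumptions on the law of the sampler under explicit conditions on the data. It has no counterpart in \cite{nblv}, and a reader who accepts the convention can skip it.

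\section{Convergence Analysis of SALD}

We number the theorems as in \cite{nblv}. Write $\KL(\rho\|\pi)=\int\log\frac\rho\pi\,\dd\rho$ and $\FI(\rho\|\pi)=\int\|\nabla\log\frac\rho\pi\|^2\,\dd\rho$.

\begin{definition}[Log-Sobolev Inequality (LSI)]
A density $\pi$ satisfies LSI with constant $C\ge0$ if $2C\,\KL(\rho\|\pi)\le\FI(\rho\|\pi)$ for every smooth positive density $\rho$. The value $C=0$ imposes no condition.
\end{definition}

For a vector or scalar field $f$ and $\alpha>0$, let
\[
\fE_\alpha(\pi,f):=\frac1\alpha\log\int e^{\alpha\|f\|^2}\dd\pi .
\]
If this is finite for $\alpha=\alpha_0$, it is finite for all $\alpha\in(0,\alpha_0]$. All four bounds have the form
\[
\cG[\kappa,\beta]:=\exp\Bigl(-\int_0^T\kappa_u\,\dd u\Bigr)\KL(\rho_0\|\pi_0)+\int_0^T\exp\Bigl(-\int_t^T\kappa_u\,\dd u\Bigr)\beta_t\,\dd t .
\]
Throughout the paper, $\pi_t$ satisfies LSI with a constant $C_t\ge0$.

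\paragraph{Continuous-time SALD.} The first result allows any slowdown.

\begin{theorem}\label{thm:1}
If $\fE_\alpha(\pi_t,v_t)<\infty$ for all $t$, then SALD \eqref{eq:sald} satisfies
\[
\KL(\rho_S\|\pi_T)\le\cG\Bigl[\dot s(t)C_t-\frac1{2\alpha\dot s(t)},\ \frac{\fE_\alpha(\pi_t,v_t)}{2\dot s(t)}\Bigr].
\]
\end{theorem}

\paragraph{Discrete-time SALD.}
Fix a measurable function $M$. We say that a family of fields $f_t$ has Lipschitz constants $(L,L')$, possibly zero, if for all $k$, $x$, $y$ and $s<s'$,
\[
\|f_{t_k}(x)-f_{t_k}(y)\|\le L\|x-y\|,\qquad
\|f_{t(s')}(x)-f_{t(s)}(x)\|\le L'(s'-s)(1+M(x)).
\]

\begin{theorem}\label{thm:2}
Let $\nabla\log\pi_t$ have Lipschitz constants $(L_{\pi,\spc},L_{\pi,\tm})$, with $8\eta^2L_{\pi,\spc}^2\le1$. Assume that $\fE_\alpha(\pi_t,v_t)$, $\fE_{\alpha'}(\pi_t,\nabla\log\pi_t)$ and $\fE_{\alpha'}(\pi_t,1+M)$ are finite for all $t$. Then \eqref{eq:euler} with $c\equiv0$ and $\sigma^2\equiv2$ satisfies
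\[
\KL(\rho_K^\eta\|\pi_T)\le\cG\Bigl[rC_t-\frac1{r\alpha}-\frac{2r\eta^2}{\alpha'}\Gamma(t),\ \frac{\fE_\alpha(\pi_t,v_t)}{r}+2r\eta\Delta(t)\Bigr],
\]
where
\begin{align*}
\Gamma(t)&=2L_{\pi,\tm}^2+64L_{\pi,\spc}^2\bigl(r^{-2}+1+\eta^2L_{\pi,\tm}^2\bigr),\\
\Delta(t)&=64\eta L_{\pi,\spc}^2\fE_{\alpha'}(\pi_t,\nabla\log\pi_t)+2\eta L_{\pi,\tm}^2\bigl(1+32\eta^2L_{\pi,\spc}^2\bigr)\fE_{\alpha'}(\pi_t,1+M)+16dL_{\pi,\spc}^2 .
\end{align*}
\end{theorem}

The iteration complexity $K=rT/\eta=O(\varepsilon^{-6})$ of \cite{nblv} comes from this bound with $r\asymp\varepsilon^{-2}$ and $\eta\asymp\varepsilon^4$, when $\int_0^TC_t\,\dd t>0$.

\section{Convergence Analysis of Velocity-Aware SALD}

For VA-SALD, the correction field takes the place of the full velocity.

\begin{theorem}\label{thm:3}
If $\fE_\alpha(\pi_t,m_t)<\infty$ for all $t$, then VA-SALD \eqref{eq:va} satisfies
\[
\KL(\rho_S\|\pi_T)\le\cG\Bigl[\frac{\sigma_t^2}2\dot s(t)C_t-\frac1{\alpha\sigma_t^2\dot s(t)},\ \frac{\fE_\alpha(\pi_t,m_t)}{\sigma_t^2\dot s(t)}\Bigr].
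\]
\end{theorem}

In discrete time, let $c_t$ and $\nabla\log\pi_t$ have Lipschitz constants $(L_{c,\spc},L_{c,\tm})$ and $(L_{\pi,\spc},L_{\pi,\tm})$. Write $\sigma=\sigma_\eta(t)$. For $\bullet\in\{\spc,\tm\}$, put
\[
L_\bullet:=\frac1rL_{c,\bullet}+\frac{\sigma^2}2L_{\pi,\bullet},\qquad
\ell_\bullet^2:=\frac4{r^2}L_{c,\bullet}^2+\sigma^4L_{\pi,\bullet}^2\ \ge\ 2L_\bullet^2 .
\]
To the fields $(f_1,f_2,f_3):=(1+M,\ c_t,\ \nabla\log\pi_t)$ we attach the weights
\[
w_1:=\sigma^{-2}\ell_\tm^2(1+8\eta^2\ell_\spc^2),\qquad
w_2:=32\sigma^{-2}r^{-2}\ell_\spc^2,\qquad
w_3:=8\sigma^2\ell_\spc^2 .
\]
In this notation, the constants of \cite[Lemma~5]{nblv} are exactly
\begin{equation}\label{eq:GD}
\Gamma(t)=\sum_{i=1}^3w_i,\qquad
\Delta(t)=\eta\sum_{i=1}^3w_i\,\fE_{\alpha'}(\pi_t,f_i)+4d\,\ell_\spc^2 .
\end{equation}

\begin{theorem}\label{thm:4}
Assume, for all $t$, that $8\eta^2L_\spc^2\le1$ and that $\fE_\alpha(\pi_t,m_t)$ and $\fE_{\alpha'}(\pi_t,f_i)$, $i=1,2,3$, are finite. Then \eqref{eq:euler} satisfies
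\[
\KL(\rho_K^\eta\|\pi_T)\le\cG\Bigl[\frac{\sigma_\eta(t)^2}2rC_t-\frac2{r\alpha\sigma_\eta(t)^2}-\frac{2r\eta^2}{\alpha'}\Gamma(t),\ \frac{2\fE_\alpha(\pi_t,m_t)}{r\sigma_\eta(t)^2}+2r\eta\Delta(t)\Bigr].
\]
\end{theorem}

\paragraph{Remark.}
The bound of Theorem~\ref{thm:4} is the one stated in \cite{nblv}. Theorems~\ref{thm:1}--\ref{thm:3} are given in the slightly sharper form that appears inside the proofs there. To recover the stated form, drop the LSI term from the exponential in the second summand of $\cG$. For Theorem~\ref{thm:2}, also enlarge $\int_t^T$ to $\int_0^T$ in that exponential.

\paragraph{Comparison with the Fokker--Planck analysis.}
The proof in \cite{nblv} conditions the Euler drift on the current position to obtain an equation for the law, and later undoes the conditioning through a joint law. It treats the transport and discretization errors by separate applications of Young's inequality. It then estimates in turn the second moments of the drift error, the increment and the frozen drift. Here the two errors form one random vector $D_s$. We bound $D_s$ on each sample path in terms of the current position and the Brownian increment, and take expectations only at the end. None of the intermediate objects is needed.

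\section*{Conclusion and Discussion}

The four convergence theorems of \cite{nblv} are instances of one tracking bound for It\^o processes. In continuous time, the original proofs were already brief and our saving is modest. The Fokker--Planck computation disappears, while Young's inequality, the LSI, a change of measure and an integrating factor remain. The main saving is in discrete time, where the only additional ingredient is Lemma~\ref{lem:step}. We do not claim better convergence rates.

\appendix
\bigskip
{\centering\Large\bfseries Appendix\par}

\section{Other Related Work}\label{app:related}

\paragraph{Annealed Langevin.}
The closest work is \cite{nblv}. The statements are theirs, as is the strategy of differentiating the marginal KL divergence and controlling the velocity through $\fE_\alpha$. The Jensen step in Lemma~\ref{lem:track} is the easy half of the Donsker--Varadhan formula that they cite. Closing an entropy estimate in this way goes back to the relative entropy method \cite{yau}. Habring and Zach \cite{hz} and Xin, Zhan and Zhang \cite{xzz} prove tracking bounds of another kind. They assume an LSI at every time, and measure the motion of the target by $\partial_t\log\pi_t$ or by R\'enyi divergences between successive targets.

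\paragraph{Entropy dissipation.}
For two Markov diffusions, the identity in the proof of Lemma~\ref{lem:track} is classical; see \cite{brs} and \cite[Eq.~(1.5) and Lemma~3.1]{ll}. Following the density ratio along trajectories is the viewpoint of \cite{fj,kst}. Dissipation inequalities with a random drift and a fixed target appear in \cite{bal} and \cite[Lemma~A.18]{sahin}. The truncation and cutoff in Appendix~\ref{app:verify} are standard devices in the spirit of \cite{brs}.

\paragraph{Discretization.}
The KL analysis of an interpolated Euler scheme under LSI follows \cite{vw}. Lemma~\ref{lem:step} adapts to a time-dependent drift the device of Chewi et al.\ \cite{chewi}, who bound the gradient at the last iterate by the gradient at the current point. A version in expectation is one step of \cite[Lemma~5]{nblv}. We chose our weights to reproduce the constants of that lemma.

\section{Auxiliary Lemmas}\label{app:lemmas}

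Inside expectations and almost sure inequalities, functions of $x$ are evaluated at $X_s$.

\begin{lemma}[Tracking bound]\label{lem:track}
Let $a_s>0$ be deterministic, let $D_s$ be progressively measurable, and suppose that
\begin{equation}\label{eq:ito}
\dd X_s=\bigl(\tv_s(X_s)+a_s\nabla\log\tpi_s(X_s)+D_s\bigr)\dd s+\sqrt{2a_s}\,\dd W_s,\qquad X_0\sim\rho_0 .
\end{equation}
Assume that, at each time $s$,
\begin{equation}\label{eq:defect}
\frac{\|D_s\|^2}{2a_s}\le\sum_i\lambda_i\|f_i\|^2+R\quad\text{almost surely},
\end{equation}
for finitely many deterministic weights $\lambda_i\ge0$ and fields $f_i$ and a random variable $R\ge0$, all of which may depend on $s$. Given $\alpha_i>0$, set
\[
p:=\sum_i\frac{\lambda_i}{\alpha_i},\qquad q:=\sum_i\lambda_i\,\fE_{\alpha_i}(\tpi_s,f_i)+\E R .
\]
Then $\KL(\rho_S\|\pi_T)\le\cG[\dot s(t)(aC_t-p),\ \dot s(t)q]$, where $a,p,q$ are evaluated at $s(t)$.
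\end{lemma}

\begin{proof}
Let $\varphi_s:=\log(\rho_s/\tpi_s)$, so that $F(s):=\KL(\rho_s\|\tpi_s)=\E\varphi_s$ and $\FI:=\FI(\rho_s\|\tpi_s)=\E\|\nabla\varphi_s\|^2$. It\^o's formula for $\varphi_s(X_s)$ gives
\[
F'=\E[\partial_s\varphi+\tv\cdot\nabla\varphi]+a\,\E[\nabla\cdot\nabla\varphi+\nabla\log\tpi\cdot\nabla\varphi]+\E[D\cdot\nabla\varphi].
\]
Since $\rho=e^\varphi\tpi$ and $\tv$ transports $\tpi$, the first term is $\int(\partial_s+\tv\cdot\nabla)e^\varphi\,\dd\tpi=\frac{\dd}{\dd s}\int e^\varphi\,\dd\tpi=0$. The second is $a\int e^\varphi\,\nabla\cdot(\tpi\nabla\varphi)\,\dd x=-a\,\FI$. The third is at most $\frac a2\FI+\frac1{2a}\E\|D\|^2$. By Jensen's inequality,
\[
\alpha_i\E\|f_i\|^2-F\le\log\E\,e^{\alpha_i\|f_i\|^2-\varphi}=\alpha_i\,\fE_{\alpha_i}(\tpi,f_i),
\]
so \eqref{eq:defect} yields $\frac1{2a}\E\|D\|^2\le pF+q$. With the LSI, we obtain
\[
F'\le-(aC_{t(s)}-p)F+q .
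\]
Multiply by $\exp\int_0^s(aC-p)$, integrate over $[0,S]$, and substitute $s=s(t)$.
\end{proof}

\begin{lemma}[One Euler step]\label{lem:step}
Let $b$ and $\bar b$ be vector fields, with $\bar b$ being $L$-Lipschitz. Let $y=x+\tau\bar b(x)+z$, where $0\le\tau\le\eta$ and $8\eta^2L^2\le1$. Then
\[
\|\bar b(x)-b(y)\|^2\le2(1+16\eta^2L^2)\|\bar b(y)-b(y)\|^2+32\eta^2L^2\|b(y)\|^2+8L^2\|z\|^2 .
\]
\end{lemma}

\begin{proof}
Put $A:=\|\bar b(y)-b(y)\|$ and $B:=\|\bar b(x)-\bar b(y)\|$. Then $B\le L\|y-x\|\le\eta L(\|b(y)\|+A+B)+L\|z\|$. The Cauchy--Schwarz inequality with weights $\frac18,\frac18,\frac14,\frac12$ gives
\[
B^2\le8\eta^2L^2\bigl(\|b(y)\|^2+A^2\bigr)+\tfrac12B^2+2L^2\|z\|^2 .
\]
Solve for $B^2$ and use $\|\bar b(x)-b(y)\|^2\le2A^2+2B^2$.
\end{proof}

\section{Analysis of SALD and Velocity-Aware SALD}\label{app:analysis}

\subsection{Analysis in Continuous Time}

\begin{proof}[Proof of Theorems~\ref{thm:1} and~\ref{thm:3}]
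Equation \eqref{eq:va} is \eqref{eq:ito} with $a=\sigma_t^2/2$ and $D=-\dot t\,m_t(X_s)$. Lemma~\ref{lem:track}, with the single field $m_t$, the weight $\dot t^{\,2}/\sigma_t^2$ and $R=0$, gives Theorem~\ref{thm:3}. Theorem~\ref{thm:1} is the case $c\equiv0$, $\sigma^2\equiv2$.
\end{proof}

\subsection{Analysis in Discrete Time}

\begin{proof}[Proof of Theorems~\ref{thm:2} and~\ref{thm:4}]
For $s\in[s_k,s_{k+1})$, write $t=s/r$, $\sigma=\sigma_{t_k}$, $Z=W_s-W_{s_k}$ and $b_s=\frac1rc_t+\frac{\sigma^2}2\nabla\log\pi_t$. The continuous process
\[
X_s:=X_{s_k}+(s-s_k)\,b_{s_k}(X_{s_k})+\sigma Z
\]
interpolates \eqref{eq:euler}. It solves \eqref{eq:ito} with $a=\sigma^2/2$ and
\[
D=\bigl(b_{s_k}(X_{s_k})-b_s(X_s)\bigr)-\tfrac1r\,m_t(X_s).
\]
Apply Lemma~\ref{lem:step} with $\bar b=b_{s_k}$, $b=b_s$, $x=X_{s_k}$, $z=\sigma Z$ and $L=L_\spc$, and insert
\[
2L^2\le\ell_\spc^2,\qquad
2\|b_{s_k}-b_s\|^2\le\eta^2\ell_\tm^2(1+M)^2,\qquad
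2\|b_s\|^2\le\frac4{r^2}\|c_t\|^2+\sigma^4\|\nabla\log\pi_t\|^2 .
\]
Bounding $\|D\|^2$ by twice the sum of the squared norms of its two parts, we get
\[
\frac{\|D\|^2}{\sigma^2}\le\frac2{r^2\sigma^2}\|m_t\|^2+2\eta^2\sum_{i=1}^3w_i\|f_i\|^2+8\ell_\spc^2\|Z\|^2 .
\]
This is \eqref{eq:defect}. Use the exponent $\alpha$ for $m_t$ and $\alpha'$ for $f_1,f_2,f_3$. Since $\E\|Z\|^2\le\eta d$, the definitions \eqref{eq:GD} give
\[
p=\frac2{r^2\sigma^2\alpha}+\frac{2\eta^2}{\alpha'}\Gamma(t),\qquad
q\le\frac{2\fE_\alpha(\pi_t,m_t)}{r^2\sigma^2}+2\eta\Delta(t).
\]
Lemma~\ref{lem:track} with $\dot s=r$ proves Theorem~\ref{thm:4}. When $c\equiv0$ and $\sigma^2\equiv2$, we have $L_\bullet=L_{\pi,\bullet}$ and $\ell_\bullet=2L_{\pi,\bullet}$, which gives Theorem~\ref{thm:2}.
\end{proof}

\section{Verification of the Theorems without the Regularity Convention}\label{app:verify}

Under the convention of Section~\ref{sec:setup}, the proof is complete. This supplement shows that nothing has to be assumed about the tails of $\rho_s$, or about the finiteness of its entropy and Fisher information.

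\begin{proposition}
Suppose that $\pi_t(x)>0$, $c_t(x)$ and $\sigma_t>0$ are smooth in all variables, and that $\int_0^T\!\int\|c_t\|\,\dd\pi_t\,\dd t<\infty$, which is vacuous for SALD. In continuous time, suppose also that the sampler does not explode on $[0,S]$. Then Theorems~\ref{thm:1}--\ref{thm:4} hold for every initial law.
\end{proposition}

\begin{proof}
Only Lemma~\ref{lem:track} used the convention, so we prove it for the two processes of Appendix~\ref{app:analysis}. Testing the LSI on a fixed compactly supported perturbation of $\log\pi_t$ shows that $C_t$ is bounded. We may therefore assume $F(0)<\infty$ and $\int_0^Sq<\infty$, as the bound is otherwise infinite. Since $\int\|m_t\|^2\dd\pi_t\le\fE_\alpha(\pi_t,m_t)$, it follows that $\int_0^S\!\int\|\tv\|\,\dd\tpi\,\dd s<\infty$.

We work on an interval $I=[s_-,s_+)$ with $F(s_-)<\infty$. It is $[0,S)$ in continuous time and a single step in discrete time. The bound extends to $s_+$ by weak lower semicontinuity of KL, and the bounds for successive steps compose.

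\emph{Local regularity.}
In the interior of $I$, the density $\rho_s(x)$ is positive, $C^1$ in $(s,x)$ and smooth in $x$. In continuous time, this follows from interior regularity and the strong maximum principle for parabolic equations with smooth coefficients. In discrete time, $\rho_s$ is a Gaussian mixture, which can be differentiated under the integral because $\eta L_\spc<1$.

Moreover, $\rho_s\to\rho_{s_-}$ in $L^1$ as $s\downarrow s_-$. Indeed, apply Girsanov's theorem up to the first time the drift exceeds a large constant. It shows that $\rho_s$ is within $o(1)$ in total variation of a Gaussian smoothing of $\rho_{s_-}$ with vanishing variance.

Let $h:=\rho/\tpi$. It\^o's formula and the continuity equation give, for almost every $s$ and every compactly supported Lipschitz function $\psi$,
\begin{equation}\label{eq:weak}
\int\psi\,\partial_s\rho\,\dd x=\E[(\tv+D-a\nabla\log h)\cdot\nabla\psi],\qquad
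\int\psi\,\partial_s\tpi\,\dd x=\int\tv\cdot\nabla\psi\,\dd\tpi .
\end{equation}

\emph{Truncation.}
For $N\ge e$, define
\[
g:=\log\frac{h\wedge N}N,\qquad\Phi:=hg+N-h\wedge N,\qquad\Psi:=h\log(h\wedge N)-h\wedge N+1 .
\]
Then $0\le\Phi\le N$ and $hg^2\le N$, and $0\le\Psi\uparrow h\log h-h+1$ as $N\to\infty$. Hence
\[
F_N:=\int\Psi\,\dd\tpi=\int\Phi\,\dd\tpi+\log N+1-N
\]
is bounded and continuous on $I$, and increases to $F$.

For every real $\zeta$, we have $h\zeta\mathbf1_{\{h<N\}}\le\Psi+e^\zeta-1$. On $\{h<N\}$ this is Young's inequality, and elsewhere $\Psi\ge1$. Take $\zeta=\alpha_i(\|f_i\|^2-\fE_{\alpha_i}(\tpi,f_i))$ and integrate against $\tpi$. Because \eqref{eq:defect} holds pathwise, we obtain
\begin{equation}\label{eq:trunc}
\frac1{2a}\E\bigl[\|D\|^2\mathbf1_{\{h<N\}}\bigr]\le pF_N+q .
\end{equation}

\emph{Cutoff.}
Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\|\nabla\chi\|\le\delta$. We have $\partial_s(\tpi\Phi)=g\,\partial_s\rho+(N-h\wedge N)\,\partial_s\tpi$. Use \eqref{eq:weak} with $\psi=\chi^2g$ and $\psi=\chi^2(N-h\wedge N)$, respectively. Setting $U:=\chi(D-a\nabla g)$, we get
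\[
\frac{\dd}{\dd s}\int\chi^2\Phi\,\dd\tpi=\E\bigl[U\cdot(\chi\nabla g+2g\nabla\chi)\bigr]+\int\Phi\,\tv\cdot\nabla(\chi^2)\,\dd\tpi .
\]
The variable inside the expectation vanishes almost surely on $\{h\ge N\}$. Elsewhere, we use
\[
U\cdot\chi\nabla g=\chi^2\Bigl(\frac{\|D\|^2}{2a}-\frac a2\|\nabla g\|^2\Bigr)-\frac{\|U\|^2}{2a},\qquad
2g\,U\cdot\nabla\chi\le\frac{\|U\|^2}{2a}+2a\delta^2g^2 .
\]
Together with \eqref{eq:trunc}, these give
\[
\frac{\dd}{\dd s}\int\chi^2\Phi\,\dd\tpi\le pF_N+q-\frac a2\E\bigl[\chi^2\|\nabla g\|^2\bigr]+2aN\delta^2+2N\delta\int\|\tv\|\,\dd\tpi .
\]
Integrate in time and let $\chi\uparrow1$ with $\delta\to0$. For all $u<u'$ in $I$,
\[
F_N(u')+\int_u^{u'}\frac a2\E\|\nabla g\|^2\,\dd s\le F_N(u)+\int_u^{u'}(pF_N+q)\,\dd s .
\]

\emph{Conclusion.}
Gr\"onwall's inequality bounds $F_N$ on $I$ uniformly in $N$, so $F$ is bounded. Monotone convergence as $N\to\infty$, followed by the LSI, gives
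\[
F(u')\le F(u)+\int_u^{u'}\bigl(q-(aC_{t(s)}-p)F\bigr)\,\dd s\qquad\text{for all }u<u'\text{ in }I .
\]
This is the last inequality in the proof of Lemma~\ref{lem:track}, in the sense of measures. The same integrating factor finishes the proof.
\end{proof}

\end{document}
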